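# A short proof of the description of the 2 edge-disjoint 3-paths polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a simple undirected graph and two of its nodes, we consider the pairs of edge-disjoint paths between these nodes in which each path has at most three edges. Botton, Fortz and Gouveia gave a compact linear description of the convex hull of these pairs, with one variable per path. Their proof uses the polyhedron of size-2 stable sets and examines every clique of a conflict graph. We give a short direct proof of the same theorem. It rests on one counting fact: two distinct paths appear together in at most two of the packing constraints of the model. The only outside result used is the separation theorem for polytopes.

**Keywords** Network design, Hop constraints, Edge-disjoint paths, Polyhedral combinatorics

## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph with an origin $o$ and a destination $d\neq o$. The $K$ edge-disjoint $L$-paths problem asks for a cheapest set of $K$ edge-disjoint $o$–$d$ paths with at most $L$ edges each. In a telecommunication network, disjointness protects a connection against link failures, and the bound on the length limits its delay. We consider $K=2$ and $L=3$, with costs of arbitrary sign.

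For non-negative costs, it is enough to find a cheapest subgraph that contains the required paths. The corresponding polytope for $L=3$ was described by Huygens et al. [4] for $K=2$, and by Bendali et al. [1] for any $K$. For arbitrary costs and $K=2$, Botton, Fortz and Gouveia [3] strengthened a hop-indexed model with two classes of inequalities and proved that the resulting linear relaxation is exact.

The proof in [3], the only one we know of, views a solution as a stable set of size 2 in a conflict graph and has three parts:

1. A description of the size-2 stable set polyhedron, due to Janssen and Kilakos [5], is reproved by an analysis of optimal faces. It has one inequality for every clique, maximal or not.
2. A lemma identifies some dominated inequalities in this description.
3. The cliques of the conflict graph are examined type by type, and each resulting inequality is either recognized in the model or shown to be redundant.

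The first part can also be obtained from the work of Ohsugi and Hibi [7] on edge polytopes, or from Hoffman's circulation theorem as in Kaibel and Loos [6]. These alternatives still leave an exponential system to be reduced to the compact one.

This paper replaces the three parts by one elementary lemma and one short computation. We cut an arbitrary valid inequality into level sets, and bound each level using at most two inequalities of the model. No analysis of faces or domination lemma is needed, and the inequalities of the individual cliques are never computed.

The model and the viewpoint of conflicting paths come from [3]. Inequality (9) below, which we prove directly, is a form of the inequality of [5]. Integration over a threshold is a standard device; see Bertsimas et al. [2] for its use in integrality proofs. Our contribution is the count in Lemma 1(ii), together with the argument that turns this count into a proof of the theorem.

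Section 2 states the formulation, and Section 3 gives the properties of its constraints that we need. The theorem is proved in Section 4.

## 2 Formulation

Let $I=V\setminus\{o,d\}$, and let $A$ be the set of $o$–$d$ paths of $G$ with at most three edges. For distinct $i,j\in I$, the variables $x_{ij}$, $x_{id}$ and $x_{dd}$ correspond to the paths $o-i-j-d$, $o-i-d$ and $o-d$, respectively. A variable whose path does not exist in $G$ is read as zero.

The *2 edge-disjoint 3-paths polyhedron* $\mathcal P\subseteq\mathbb R^A$ is the convex hull of the incidence vectors of the pairs of edge-disjoint paths in $A$. The linear relaxation of model (2HOP3) of [3] is

$$x_{dd}+\sum_{i\in I}x_{id}+\sum_{i,j\in I,\ i\ne j}x_{ij}=2, \tag{1}$$

$$x_{id}+\sum_{k\in I\setminus\{i\}}x_{ik}\le 1,\qquad i\in I, \tag{2}$$

$$x_{jd}+\sum_{k\in I\setminus\{j\}}x_{kj}\le 1,\qquad j\in I,\ \{j,d\}\in E, \tag{3}$$

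$$x_{id}+x_{ij}+x_{ji}\le 1,\qquad i,j\in I,\ \{i,j\}\in E, \tag{4}$$

$$2x_{ij}+x_{ji}+x_{id}+x_{jd}+\sum_{k\in I\setminus\{i,j\}}(x_{ik}+x_{kj})\le 2,\qquad i,j\in I,\ \{i,j\}\in E, \tag{5}$$

$$0\le x_a\le 1,\qquad a\in A. \tag{6}$$

Constraints (4) and (5) are imposed for both orientations of each edge. In the numbering of [3], constraints (1)–(5) are (19), (22), (21), (20) and (23). For $F\subseteq A$ we write $x(F)=\sum_{a\in F}x_a$, so that (1) reads $x(A)=2$.

## 3 Properties of the formulation

We label each path other than $o-d$ by its first and last inner nodes. Thus $ij$ denotes $o-i-j-d$, and $ii$ denotes $o-i-d$, whose variable is $x_{id}$. The path $o-d$ is denoted by $dd$.

Two paths *meet* if they have a common edge; in particular, every path meets itself. The path $dd$ meets no other path. The remaining paths can share a first edge, a last edge or a middle edge, so

$$ij \text{ meets } kl \iff k=i,\ \text{ or }\ l=j,\ \text{ or }\ kl=ji. \tag{7}$$

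**Definition 1 (Blocks)** The *blocks* are the following sets, each restricted to the paths that belong to $A$:

- the *rows* $R_i=\{ik: k\in I\}$, for $i\in I$;
- the *columns* $C_j=\{kj: k\in I\}$, for $j\in I$;
- the *triangles* $T_{ij}=\{ii,ij,ji\}$, for $i,j\in I$ with $\{i,j\}\in E$;
- the set $\{dd\}$.

The packing constraints (2)–(4) and the bound $x_{dd}\le1$ say exactly that $x(B)\le 1$ for every block $B$.

Let $N(a)$ be the set of paths that meet $a$, including $a$ itself. Every solution of (1)–(6) satisfies

$$x_a+x(N(a))\le 2,\qquad a\in A. \tag{8}$$

Indeed, by (7), this is constraint (5) when $a=ij$ with $i\neq j$. Its left-hand side equals $x(R_i)+x(C_i)$ when $a=ii$, and $2x_{dd}$ when $a=dd$.

**Lemma 1**

(i) *Every nonempty set of pairwise meeting paths is contained in a block.*

(ii) *Two distinct paths lie together in at most two blocks.*

*Proof* (i) Let $F$ be such a set. If $dd\in F$, then $F=\{dd\}$, so assume $dd\notin F$.

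Suppose that $F$ contains $ij$ and $ji$ for some $i\ne j$. By (7), the only other paths that meet both are $ii$ and $jj$, and these two do not meet. Hence $F\subseteq T_{ij}$ or $F\subseteq T_{ji}$.

Otherwise, any two members of $F$ share a row or a column. If $F$ is not contained in a row, it has members $ij$ and $kj$ with $i\neq k$. A member outside $C_j$ would have to lie in both $R_i$ and $R_k$, which is impossible. Hence $F\subseteq C_j$.

(ii) The only blocks containing a pair $\{ij,ji\}$ with $i\ne j$ are $T_{ij}$ and $T_{ji}$. Any other pair lies in at most one row or column. It also lies in at most one triangle: if it lies in $T_{ij}$, it is $\{ii,ij\}$ or $\{ii,ji\}$, and this determines $i$ and $j$. □

## 4 The 2 edge-disjoint 3-paths polyhedron

**Theorem 1 (Botton, Fortz and Gouveia [3])** *For every simple graph $G$ and distinct nodes $o$ and $d$, the polyhedron $\mathcal P$ is the set of solutions of (1)–(6).*

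*Proof* A pair of edge-disjoint paths clearly satisfies (1) and (6). It satisfies (2)–(4) because the paths of a block meet pairwise. In (5), only $ij$ has a coefficient larger than 1, and the paths that do not meet $ij$ have coefficient 0. So the system is valid for $\mathcal P$.

Conversely, let $x$ satisfy (1)–(6). By the separation theorem, it suffices to show that $x$ satisfies every inequality $w^\top y\le z$ that is valid for $\mathcal P$. (This also covers the case $\mathcal P=\emptyset$.) The coordinates of $x$, and those of every point of $\mathcal P$, sum to 2. We can therefore subtract $z/2$ from each $w_a$ and assume $z=0$. Validity now means that $w_a+w_b\le0$ whenever $a$ and $b$ do not meet.

Fix $t>0$ and let

$$H=\{a\in A: w_a\ge t\},\qquad U=\{a\in A: w_a>-t\}.$$

Then $H\subseteq U$. Moreover, every path of $H$ meets every path of $U$, since their weights have a positive sum. We claim that

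$$x(H)+x(U)\le 2. \tag{9}$$

If $H$ is empty, this follows from (1). If $H=\{a\}$, then $U\subseteq N(a)$ and it follows from (8).

Now let $|H|\ge2$. For each $u\in U$, the paths of $H\cup\{u\}$ meet pairwise, so by Lemma 1(i) some block contains both $H$ and $u$. By Lemma 1(ii), at most two blocks contain $H$. Call them $B$ and $B'$, with $B'=B$ if there is only one. Then $H\subseteq B\cap B'$ and $U\subseteq B\cup B'$, so

$$x(H)+x(U)\le x(B\cap B')+x(B\cup B')=x(B)+x(B')\le 2.$$

This proves (9).

Since $2-x(U)=x(A\setminus U)$, inequality (9) says that

$$x(\{a: w_a\ge t\})\le x(\{a: w_a\le -t\})\qquad\text{for all } t>0.$$

Integrating over $t\in(0,\infty)$ gives

$$\sum_{a:\,w_a>0}w_ax_a\ \le\ \sum_{a:\,w_a<0}(-w_a)\,x_a,$$

that is, $w^\top x\le 0$. □

## 5 Conclusion

We have given a self-contained proof that the linear relaxation of (2HOP3) describes the 2 edge-disjoint 3-paths polyhedron. The proof also shows the role of each constraint. Inequalities (5) are needed only for the levels at which $H$ is a single path, and every level with a larger $H$ is bounded by two packing constraints.

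Apart from the validity of the constraints, the argument uses the structure of the paths only through Lemma 1. It therefore applies to any graph in which each edge lies in at most two maximal cliques, with these cliques as blocks. For such a graph, the convex hull of the stable sets of size 2 is described by the cardinality equation, non-negativity, the maximal clique inequalities, and one inequality (8) for each node. The level-set step relies on a solution having exactly two elements, and we make no claim for $K\ge3$.
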